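# Fast Variance Reduction with Very Few Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated variance reduced methods (e.g., Katyusha, MiG) minimize a strongly convex finite sum with $\mathcal O((n+\sqrt{\kappa n})\log(1/\epsilon))$ component gradients, a rate that no deterministic method can reach. They draw a fresh index at every step, and so spend $\Theta(n\log n)$ random bits per pass over the data. We give an algorithm (TreeVR) that attains the best-known oracle complexity, under the same assumptions and in every dimension, with $\mathcal O(\log^4 n)$ random bits per pass. A cyclic variant pays logarithmic factors in gradients and needs only $\mathcal O(\log n\cdot\log(\kappa/\epsilon))$ bits for the entire run. We also show that $\Omega(\log(1/\epsilon))$ bits are necessary for any substantial gain over deterministic methods.

## 1. Introduction

We study the composite finite-sum problem
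$$\min_{x\in\mathbb R^d}\ F(x)\triangleq f(x)+g(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where each $f_i$ is convex and $L$-smooth and $g$ is $\sigma$-strongly convex. Let $\kappa=L/\sigma$, let $\Delta$ bound the initial error, and put $\ell=\log(\Delta/\epsilon)$.

Accelerated gradient descent (Nesterov, 2004) reaches error $\epsilon$ with $\mathcal O(n\sqrt\kappa\,\ell)$ component gradients. SVRG (Johnson & Zhang, 2013) and SAGA (Defazio et al., 2014) reach expected error $\epsilon$ with $\mathcal O((n+\kappa)\ell)$. Katyusha (Allen-Zhu, 2018) needs $\mathcal O((n+\sqrt{\kappa n})\ell)$, and Theorem 1 of Zhou, Shang and Cheng (2018) proves this bound for the simpler method MiG. For $n\gg\kappa$ the factor $\ell$ can be divided by $\log(n/\kappa)$ (Hannah et al., 2018), and VRADA (Song et al., 2020) covers both regimes.

Woodworth and Srebro (2016) showed that, for ill-conditioned problems and small $\epsilon$, randomized methods need $\Omega(\sqrt{\kappa n}\,\ell)$ gradients and deterministic methods need $\Omega(n\sqrt\kappa\,\ell)$. So the gradient count of MiG is optimal there, and its gain of $\sqrt n$ is bought with a second resource, randomness.

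The methods above use this resource heavily. Their proofs require the gradient estimator to be unbiased given the current iterate, which calls for new random bits at each step. If the indices come from a short seed, the iterate may determine the seed after a few steps, and the argument fails. We therefore ask:

**How much randomness does the accelerated rate need?**

Our answer is an algorithm (TreeVR) with the following features.

- **Fast.** TreeVR uses $\mathcal O\big(n+n\ell/\log(1+\sqrt{n/\kappa})\big)$ gradients. This is $\mathcal O((n+\sqrt{\kappa n})\ell)$ and includes the improvement for $n\gg\kappa$.
- **Few bits.** It draws $\mathcal O(\log^4n)$ random bits per $n$ gradients, where MiG draws $\Theta(n\log n)$. The bound does not depend on $d$.
- **Nearly cyclic.** A variant sweeps the data in a fixed order and changes the order only when the error bound halves. Its total randomness is polylogarithmic.
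- **Nearly tight.** For $\kappa\ge n$ and $\epsilon\le\Delta/\kappa$, the randomness of this variant is within a factor $\mathcal O(\log n)$ of a lower bound. With a slightly larger gradient budget the gap is a constant.

Table 1 compares the methods.

*Table 1. Orders of magnitude for $\kappa\ge n$, with $\ell'=\log(\kappa\Delta/\epsilon)$. The third row is explained in Section 3.2.1.*

| Algorithm | Gradients | Total random bits | Stored vectors |
|---|---|---|---|
| Accelerated gradient | $n\sqrt\kappa\,\ell$ | $0$ | $1$ |
| Katyusha, MiG, VRADA | $\sqrt{\kappa n}\,\ell$ | $\sqrt{\kappa n}\,\ell\log n$ | $1$ |
| Katyusha, pairwise independent batches | $\sqrt{\kappa n}\,\ell$ | $\sqrt\kappa\,\ell\log n$ | $1$ |
| **TreeVR** (Theorem 1) | $\sqrt{\kappa n}\,\ell$ | $\sqrt{\kappa/n}\,\ell\log^4n$ | $n$ |
| **Cyclic TreeVR** (Theorem 2) | $\sqrt{\kappa n}\,\ell'\log n$ | $\ell'\log n$ | $n$ |

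## 2. Notations

The norm is Euclidean, and $\log$ is the natural logarithm.

**Assumption 1 (Strongly Convex).** Each $f_i:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient. The function $g$ is proper, closed and $\sigma$-strongly convex.

Let $x^*$ be the minimizer of $F$ and $\delta(x)=F(x)-F(x^*)$. We take $n\ge2$, $\kappa\ge1$, $\delta(x_0)\le\Delta$ and $0<\epsilon\le\Delta/2$. An oracle call returns one gradient $\nabla f_i(x)$, and the proximal operator of $g$ is available. An algorithm *uses $b$ random bits* if it is a deterministic function of $b$ fair bits and the oracle's answers. All counts of calls and bits are worst-case.

Adding zero components and rescaling the others leaves $F$ and $n/\kappa$ unchanged. We may thus assume $n=2^H$, which at most doubles $n$ and $\kappa$.

We often use the standard inequality (Nesterov, 2004, Theorem 2.1.5)
$$f_i(u)\ge f_i(x)+\langle\nabla f_i(x),u-x\rangle+\tfrac1{2L}\|\nabla f_i(u)-\nabla f_i(x)\|^2.\tag{2}$$
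By smoothness and convexity of $f$, the step $\mathrm{PG}(x)=\mathrm{prox}_{g/L}(x-\nabla f(x)/L)$ satisfies
$$F(\mathrm{PG}(x))\le F(u)+\tfrac L2\|u-x\|^2\quad\text{for all }u.\tag{3}$$

Bold letters denote arrays $\mathbf u=(u_1,\dots,u_N)$ of vectors. We write $\|\mathbf u\|^2=\sum_i\|u_i\|^2$, $\bar u$ for the mean, and $\mathbf u(B)=\sum_{i\in B}u_i$. An $N\times N$ matrix $A$ acts on the array index, and $\|\mathbf u\|_A^2=\langle\mathbf u,A\mathbf u\rangle$. The projection $\Pi$ subtracts the mean, and an array of mean zero is *centered*.

For a table $\mathbf c$ of $n$ vectors, define
$$\mathcal E(\mathbf c,u)=\frac1{2Ln}\sum_{i=1}^n\|c_i-\nabla f_i(u)\|^2,\qquad \nabla\mathbf f(u)=(\nabla f_i(u))_{i\le n}.$$
Since $-\nabla f(x^*)\in\partial g(x^*)$, inequality (2) gives
$$\mathcal E(\nabla\mathbf f(u),x^*)+\tfrac\sigma2\|u-x^*\|^2\le\delta(u).\tag{4}$$

For $N=2^h$, identify $\{1,\dots,N\}$ with the field of $N$ elements. An *affine shuffle* is the permutation $\pi(i)=\alpha_1i+\alpha_0$, where $\alpha_0,\alpha_1$ are independent and uniform, except that $\alpha_1=0$ is replaced by $1$. It costs $2h$ bits.

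## 3. An Accelerated Algorithm with Few Random Bits

### 3.1 The Tree Pass

Let $N=2^h$ with $h\ge1$. For $0\le l\le h$, let $\mathcal B_l$ be the partition of $\{1,\dots,N\}$ into $2^l$ consecutive blocks of equal length. Let $\Sigma_{ij}$ be the fraction of depths $l\in\{1,\dots,h\}$ at which $i$ and $j$ lie in the same block. Equivalently,
$$\|\mathbf u\|_\Sigma^2=\frac1h\sum_{l=1}^h\sum_{B\in\mathcal B_l}\|\mathbf u(B)\|^2.\tag{5}$$
Let $K$ be lower triangular, with $K_{ii}=1$ and $K_{ij}=1+\Sigma_{ij}$ for $j<i$.

> **Algorithm 1: Tree Pass**
>
> **Input:** ordered components $\phi_1,\dots,\phi_N$; a closed convex function $\psi$; a point $z$; arrays $\mathbf c,\mathbf q$; a centered array $\boldsymbol\lambda$; parameters $w>0$ and $\vartheta\in(0,1]$.
>
> 1. For $i=1,\dots,N$:
>    - $s_i=z-w\sum_{j<i}K_{ij}v_j-w(c_i-\lambda_i)$;
>    - $x_i=\mathrm{prox}_{w\psi}(s_i)$ and $\xi_i=(s_i-x_i)/w\in\partial\psi(x_i)$;
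>    - $q_i^+=\vartheta x_i+(1-\vartheta)q_i$ and $a_i=\nabla\phi_i(q_i^+)$;
>    - $v_i=a_i+\xi_i-\lambda_i$.
> 2. Set $z^+=z-w\sum_iv_i$ and $\boldsymbol\lambda^+=\boldsymbol\lambda-\Sigma^{-1}\Pi\mathbf x/(36h^2w)$.

Three remarks explain the design.

- *Fading weights.* In an ordinary inner loop all past gradients have the same weight. Here the weight falls from about $2$ to $1$ as the distance in the tree grows. This produces a negative multiple of $\|\mathbf v\|_\Sigma^2$ in the analysis, which absorbs the correlation between the iterates and the errors of the control variates $\boldsymbol\lambda$.
- *Role of randomness.* The resulting inequality (Lemma 3) holds for every order. Randomness is needed only to make the initial error of $\boldsymbol\lambda$ small in the norm (5). That is a second-moment condition, so one affine shuffle suffices.
- *Cost.* A depth-first traversal of the tree produces all the sums in step 1, and $\Sigma$ is diagonal in the Haar basis. A pass takes $N$ gradients, $N$ proximal steps and $\mathcal O(N)$ vector operations.

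### 3.2 TreeVR for Strongly Convex Objectives

Used directly, the tree pass loses a factor $\log n$ (see Section 4). To avoid the loss, TreeVR applies it only to subproblems whose condition number is much smaller than their number of components. There are three subroutines.

**Refine$(z,\mathbf c)$** works on a function $\frac1N\sum_i\phi_i+\psi$ in which $\psi$ is $(1/\eta)$-strongly convex. Put $r=H\sqrt{\eta L/N}$. Order the components and their table entries by a fresh affine shuffle. Run Algorithm 1 with $\boldsymbol\lambda=\Pi\mathbf c$, $w=\eta/(rN)$ and $\vartheta=1$, so that $\mathbf q$ is unused. Return the point $\bar x-\eta\bar v$ and the table $\mathbf a$, in the original labelling.

**Prox$(y,\mathbf c,\eta,N)$** approximates $\mathrm{prox}_{\eta F}(y)$. Draw an affine shuffle $\pi$ of all $n$ indices, put $I=\{\pi(1),\dots,\pi(N)\}$, and form
$$P_I(x)=\frac1N\sum_{i\in I}f_i(x)+\underbrace{g(x)+\langle\bar c-\bar c_I,x\rangle+\frac1{2\eta}\|x-y\|^2}_{\psi(x)}.$$
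Here $\bar c_I$ is the mean of the subtable $\mathbf c_I$. Starting from $(y,\mathbf c_I)$, iterate Refine six times on $P_I$ and return the last point. When $N=n$, the last table is also returned.

**Finish$(x,\mathbf c,\eta)$** turns a small value of the Moreau envelope into a small value of $F$. Start with $N=n$. While $\eta>1/L$, replace $x$ by the point Prox$(x,\mathbf c,\eta,N)$, and then replace $(\eta,N)$ by $(\eta/4,N/2)$. The table stays fixed. Return $\mathrm{PG}(x)$.

Let $k$ be the power of two with $2^{24}H^3\le k<2^{25}H^3$. By further padding, which changes $n$ by at most an absolute factor, we may assume $n\ge2k$. Put $\rho=\sqrt{n/\kappa}$.

*Table 2. Parameters of TreeVR.*

| Condition | $\eta$ | Other parameters | $\mathcal S$ |
|---|---|---|---|
| $\rho\le8k$ | $\dfrac{n}{256k^2L}$ | $\theta=\dfrac{\rho}{16k},\ \ \tau=\dfrac1k,\ \ m=\lceil400(1+1/\rho)\rceil$ | $\left\lceil\dfrac{\ell}{\log(2+2\rho)}\right\rceil$ |
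| $\rho>8k$ | $\dfrac1\sigma$ | none | $\left\lceil\dfrac{2\log(2\Delta/\epsilon)}{\log\rho}\right\rceil$ |

> **Algorithm 2: TreeVR**
>
> If $\rho\le8k$, run the following stage $\mathcal S$ times and return the final $x_0$.
>
> 1. Set $z_0=\tilde x=x_0$ and $\mathbf c=\mathbf c^0=\nabla\mathbf f(x_0)$.
> 2. For $t=1,\dots,km$:
>    - $y_t=\theta z_{t-1}+\tau\tilde x+(1-\theta-\tau)x_{t-1}$;
>    - $x_t=\mathrm{Prox}(y_t,\mathbf c,\eta,n/k)$ and $z_t=z_{t-1}+(x_t-y_t)/\theta$;
>    - if $k$ divides $t$, draw $t'$ uniformly from $\{t-k+1,\dots,t\}$, set $\tilde x=x_{t'}$, and replace $\mathbf c$ by the table of $\mathrm{Prox}(y_{t'},\mathbf c,\eta,n)$.
> 3. Replace $x_0$ by $\mathrm{Finish}\big(\frac1{km}\sum_{t=1}^{km}x_t,\ \mathbf c^0,\ \eta\big)$.
>
> If $\rho>8k$, start from $(x_0,\nabla\mathbf f(x_0))$ and iterate Refine $\mathcal S$ times on $F$ itself, with $\psi=g$. Apply Finish to the resulting point and table, and return its output.

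Our main result follows. All proofs are in the Supplementary Material.

**Theorem 1 (Strongly Convex).** *Under Assumption 1, TreeVR returns $\hat x$ with $\mathbb E[F(\hat x)-F(x^*)]\le\epsilon$. It makes $\mathcal O(n\mathcal P)$ oracle calls and uses $\mathcal O(\mathcal P\log^4n)$ random bits, where*
$$\mathcal P=1+\frac{\log(\Delta/\epsilon)}{\log\big(1+\sqrt{n/\kappa}\big)}.$$
*In particular, its oracle complexity is $\mathcal O\big((n+\sqrt{\kappa n})\log\frac\Delta\epsilon\big)$. The implied constants are absolute.*

For example, when $\kappa=n$, both MiG and TreeVR halve the expected error with $\mathcal O(n)$ gradients. MiG draws $\Theta(n\log n)$ bits to do so, and TreeVR draws $\mathcal O(\log^4n)$.

#### 3.2.1 Comparison Between TreeVR and Related Methods

The smallest bit count that we can extract from earlier work at this oracle complexity comes from mini-batch Katyusha (Allen-Zhu, 2018). It keeps its complexity for batches of size $\sqrt n$, and its variance computation needs only pairwise independence within a batch. This gives $\mathcal O(\sqrt n\log n)$ bits per pass. Jin et al. (2025) reuse one independent sample sequence across subproblems and add fresh noise between them. Their aim is to query fewer distinct samples.

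Mishchenko et al. (2020) showed that a single shuffle suffices for their analysis of SGD, because the noise is measured at the optimum. We measure it there too. Variance reduction under fixed orders was studied by Huang et al. (2021), who also use an order-dependent norm, and by Malinovsky et al. (2023). Their rates are not accelerated.

Several of our ingredients are borrowed:

- The outer coupling is that of mini-batch Katyusha, applied to mini-batch proximal steps (Wang et al., 2017).
- The subproblem error is measured much as in RECAPP (Carmon et al., 2022).
- Finish follows the proximal continuation of Davis et al. (2021).
- Affine maps are a standard source of pairwise independence (Carter & Wegman, 1979).
- Dyadic block sums appear in the Rademacher–Menshov inequality and in tree aggregation (Dwork et al., 2010).

To our knowledge, the weights $K$, Lemma 3, and the resulting bounds on randomness are new.

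## 4. A Cyclic Variant and a Lower Bound

### 4.1 Cyclic TreeVR

When $\kappa\gg n$, TreeVR makes many passes and draws bits in each. The next variant keeps one order for a whole stage. Fix $M\ge2$ and set
$$w=\frac1{9H\sqrt{nL\sigma}},\qquad\vartheta=\frac1{1+4HwL},\qquad m=\Big\lceil9MH\sqrt{\kappa/n}\Big\rceil,\qquad\mathcal S=\Big\lceil\frac{\log(\kappa\Delta/\epsilon)}{\log M}\Big\rceil.$$

> **Algorithm 3: Cyclic TreeVR**
>
> Set $z=q_1=\dots=q_n=x_0$. Run the following stage $\mathcal S$ times, then return $\mathrm{PG}(z)$.
>
> 1. Order the pairs $(f_i,q_i)$ by a fresh affine shuffle. Set $c_i=\nabla f_i(q_i)$ and $\boldsymbol\lambda=\Pi\mathbf c$.
> 2. Run Algorithm 1 $m$ times in this order, with $\phi_i=f_i$ and $\psi=g$. After each pass, replace $(z,\boldsymbol\lambda,\mathbf q,\mathbf c)$ by $(z^+,\boldsymbol\lambda^+,\mathbf q^+,\mathbf a)$.
> 3. Replace each $q_i$ by the mean of its $m$ updated values. Replace $z$ by the mean of all $mn$ points $x_i$ of the stage.

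The separate averaged point $q_i$ for each component comes from Lan and Zhou (2018). Predicting a gradient by its previous value goes back to Popov (1980).

**Theorem 2 (Cyclic).** *Under Assumption 1, Algorithm 3 has expected error at most $\epsilon$. It makes $n(m+1)\mathcal S+n$ oracle calls and uses $2\mathcal S\log_2n$ random bits. For $M=2$ these counts are*
$$\mathcal O\Big(\big(n+\sqrt{\kappa n}\,\log n\big)\log\frac{\kappa\Delta}\epsilon\Big)\ \text{calls}\qquad\text{and}\qquad\mathcal O\Big(\log n\cdot\log\frac{\kappa\Delta}\epsilon\Big)\ \text{bits}.$$

### 4.2 How Many Bits Are Necessary

Enumerating seeds turns the deterministic lower bound of Woodworth and Srebro (2016) into a bound on randomness.

**Theorem 3 (Lower Bound).** *Fix $n,L,\sigma,\Delta,\epsilon$. Suppose an algorithm with $T$ oracle calls and $b$ random bits has expected error at most $\epsilon$ on every instance, in every dimension. If $Q\triangleq n\sqrt\kappa\,\ell/(T+n)>36$, then*
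$$b\ge\frac12\log_2\frac\Delta\epsilon+\log_2\frac Q{72}.$$

Thus, for large $n$ and $\kappa\ge n$, any method with the oracle complexity of MiG needs $\Omega(\ell+\log n)$ bits. For a slightly larger budget, Theorems 2 and 3 match.

**Corollary 1.** *Fix $\nu\in(0,1/2)$. Let $n$ be sufficiently large in terms of $\nu$, let $\kappa\ge n$, and let $\epsilon\le\Delta/\kappa$. The least number of random bits with which $n^{1/2+\nu}\sqrt\kappa\,\ell$ oracle calls suffice is $\Theta_\nu(\log(\Delta/\epsilon))$.*

## 5. Conclusion

The accelerated finite-sum rate survives an exponential reduction in the randomness used per pass. Up to logarithmic factors, it survives with polylogarithmic randomness in total. Unlike MiG, our methods store $\mathcal O(n)$ vectors. The constants in Theorem 1 are large, and we make no empirical claims. For $\kappa\gg n$, we leave open whether the oracle complexity of Theorem 1 and the bit count of Theorem 2 can be attained together.

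---

# Supplementary Material

## A. Useful Lemmas

**Lemma 1 (Variance Bound).** *Let $\pi$ be an affine shuffle of $N$ indices. Each $\pi(i)$ is uniform. For a fixed centered array $\boldsymbol\zeta$ and a fixed set $B$,*
$$\mathbb E\Big\|\sum_{i\in B}\zeta_{\pi(i)}\Big\|^2\le\frac{2|B|}N\|\boldsymbol\zeta\|^2,\qquad\mathbb E\big\|(\zeta_{\pi(i)})_i\big\|_\Sigma^2\le2\|\boldsymbol\zeta\|^2.$$

*Proof.* Each $\pi(i)$ is uniform because $\alpha_0$ is. Suppose first that $\alpha_1$ is uniform on the nonzero elements. For $i\ne j$, the pair $(\pi(i),\pi(j))$ is then uniform on pairs of distinct indices, so
$$\mathbb E\langle\zeta_{\pi(i)},\zeta_{\pi(j)}\rangle=-\frac{\|\boldsymbol\zeta\|^2}{N(N-1)}\le0.$$
This gives the first bound without the factor $2$. The actual law of $\alpha_1$ is at most twice the uniform law on nonzero elements, which proves the first bound. The second follows by summing over the blocks in (5). ∎

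**Lemma 2 (Tree Matrices).** *We have $K+K^\top=\mathbf 1\mathbf 1^\top+\Sigma$. For every array $\mathbf v$,*
$$\|\mathbf v\|^2_{\Sigma^{-1}}\le h\|\mathbf v\|^2,\qquad\|\Pi\mathbf v\|_{\Sigma^{-1}}\le\|\mathbf v\|_{\Sigma^{-1}},\qquad\|K\mathbf v\|_{\Sigma^{-1}}\le3h\|\mathbf v\|_\Sigma.$$

*Proof.* The identity holds entry by entry, since $\Sigma_{ii}=1$. The singleton blocks in (5) give $\Sigma\succeq I/h$, which proves the first inequality. The symmetric matrix $\Sigma$ has constant row sums, so it commutes with $\Pi$. This proves the second.

For the third, group the pairs $j<i$ by the smallest block $B$ containing both. Then $j$ lies in the left half $B^-$ and $i$ in the right half $B^+$. If $B$ has depth $l$, then $K_{ij}=1+l/h$. Hence
$$\langle\mathbf u,K\mathbf v\rangle=\sum_i\langle u_i,v_i\rangle+\sum_{l=0}^{h-1}\Big(1+\frac lh\Big)\sum_{B\in\mathcal B_l}\langle\mathbf u(B^+),\mathbf v(B^-)\rangle.$$
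By Cauchy–Schwarz and (5), the two terms are at most $h\|\mathbf u\|_\Sigma\|\mathbf v\|_\Sigma$ and $2h\|\mathbf u\|_\Sigma\|\mathbf v\|_\Sigma$. Now maximize over $\|\mathbf u\|_\Sigma\le1$. ∎

**Lemma 3 (One Pass).** *Fix a point $u$ and a centered array $\boldsymbol\lambda^\circ$. Put*
$$V=\frac1{2w}\|z-u\|^2+18h^2w\|\boldsymbol\lambda-\boldsymbol\lambda^\circ\|_\Sigma^2,$$
*and define $V^+$ likewise from $(z^+,\boldsymbol\lambda^+)$. In Algorithm 1, $\boldsymbol\lambda^+$ is centered and*
$$\sum_{i=1}^N\langle a_i+\xi_i-\lambda_i^\circ,\ x_i-u\rangle\le V-V^++2hw\|\mathbf a-\mathbf c\|^2.$$

*Proof.* The array $\boldsymbol\lambda^+$ is centered because $\Sigma$ commutes with $\Pi$. Let $\mathbf d=\mathbf a-\mathbf c$. Step 1 of the algorithm says that
$$\mathbf x=z\mathbf 1-wK\mathbf v+w\mathbf d.$$
The sum to be bounded equals $\langle\mathbf v,\mathbf x-u\mathbf 1\rangle+\langle\boldsymbol\lambda-\boldsymbol\lambda^\circ,\Pi\mathbf x\rangle$.

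For the first term, the identity in Lemma 2 gives
$$\langle\mathbf v,\mathbf x-u\mathbf 1\rangle=\frac{\|z-u\|^2-\|z^+-u\|^2}{2w}-\frac w2\|\mathbf v\|_\Sigma^2+w\langle\mathbf v,\mathbf d\rangle.$$
By Young's inequality and Lemma 2, $w\langle\mathbf v,\mathbf d\rangle\le\frac w4\|\mathbf v\|_\Sigma^2+hw\|\mathbf d\|^2$.

For the second term, expanding the update of $\boldsymbol\lambda$ gives
$$\langle\boldsymbol\lambda-\boldsymbol\lambda^\circ,\Pi\mathbf x\rangle=18h^2w\big(\|\boldsymbol\lambda-\boldsymbol\lambda^\circ\|_\Sigma^2-\|\boldsymbol\lambda^+-\boldsymbol\lambda^\circ\|_\Sigma^2\big)+\frac{\|\Pi\mathbf x\|_{\Sigma^{-1}}^2}{72h^2w}.$$
Since $\Pi\mathbf x=w\Pi(\mathbf d-K\mathbf v)$, Lemma 2 bounds the last fraction by
$$\frac{2w^2\big(9h^2\|\mathbf v\|_\Sigma^2+h\|\mathbf d\|^2\big)}{72h^2w}\le\frac w4\|\mathbf v\|_\Sigma^2+hw\|\mathbf d\|^2.$$
On adding the two bounds, the multiples of $\|\mathbf v\|^2_\Sigma$ cancel. ∎

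## B. Proofs for Section 3

### B.1 The Subroutines

**Lemma 4 (Refine).** *Let $P=\frac1N\sum_i\phi_i+\psi$, where the $\phi_i$ are convex and $L$-smooth and $\psi$ is proper, closed and $(1/\eta)$-strongly convex. Suppose $2\le N=2^h\le n$ and $r=H\sqrt{\eta L/N}\le1/16$. Let $x^\circ$ minimize $P$, put $a_i^\circ=\nabla\phi_i(x^\circ)$, and define*
$$\Psi(z,\mathbf c)=\frac1{2\eta}\|z-x^\circ\|^2+\frac1{2LN}\|\mathbf c-\mathbf a^\circ\|^2.$$
*For the output $(x^+,\mathbf a)$ of* Refine$(z,\mathbf c)$ *there is a random variable $\Gamma$ such that*
$$\Psi(x^+,\mathbf a)\le\Gamma,\qquad\mathbb E\,\Gamma\le161\,r\,\Psi(z,\mathbf c),$$
$$P(u)\ge P(x^\circ)-\Gamma+\frac1{2\eta}\|u-x^+\|^2\quad\text{for all }u.\tag{6}$$

*Proof.* Put $P_i=\phi_i+\psi$ and consider the quadratic minorant of $P$ given by
$$\underline P(u)=\frac1N\sum_i\Big[P_i(x_i)+\langle a_i+\xi_i,u-x_i\rangle+\frac1{2\eta}\|u-x_i\|^2\Big].$$
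As $\boldsymbol\lambda$ is centered, its minimizer is $\bar x-\eta\bar v=x^+$. Define
$$G=P(x^\circ)-\underline P(x^\circ),\qquad\Gamma=P(x^\circ)-\underline P(x^+)=G+\frac1{2\eta}\|x^+-x^\circ\|^2.$$
Then (6) is the statement $P\ge\underline P$. By (2), $G\ge\|\mathbf a-\mathbf a^\circ\|^2/(2LN)$, so $\Psi(x^+,\mathbf a)\le\Gamma$.

It remains to bound $\mathbb E\Gamma$. Let $Z$, $Z^+$, $\bar Z$ be the squared distances from $x^\circ$ to $z$, $z^+$, $\bar x$, each divided by $2\eta$. Let $C=\|\mathbf c-\mathbf a^\circ\|^2/(2LN)$.

Take $\boldsymbol\lambda^\circ=\Pi\mathbf a^\circ$. Optimality of $x^\circ$ gives $\lambda_i^\circ\in\partial P_i(x^\circ)$, so
$$P_i(x_i)\ge P_i(x^\circ)+\langle\lambda_i^\circ,x_i-x^\circ\rangle+\frac1{2\eta}\|x_i-x^\circ\|^2.$$
Inserting this into $G$ and using Jensen's inequality,
$$G+2\bar Z\le\frac1N\sum_i\langle a_i+\xi_i-\lambda_i^\circ,x_i-x^\circ\rangle.$$

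Now apply Lemma 3 with $u=x^\circ$. The choice of $w$ gives $\eta/(wN)=r$ and $h^2wL\le r$. The array $\Pi(\mathbf c-\mathbf a^\circ)$ is fixed before the shuffle, so Lemma 1 gives $\mathbb EV/N\le rZ+72rC$. Also $V^+/N\ge rZ^+$, and
$$\frac{2hw}N\|\mathbf a-\mathbf c\|^2\le8hwL(G+C)\le\frac G2+8rC.$$
Therefore $\mathbb E[G/2+2\bar Z+rZ^+]\le80r\,\Psi(z,\mathbf c)$.

Finally $x^+=\bar x-r(z-z^+)$, so
$$\Gamma\le G+3\bar Z+3r^2(Z+Z^+)\le2\big(G/2+2\bar Z+rZ^+\big)+rZ.$$
Taking expectations completes the proof. ∎

**Lemma 5 (Prox).** *Let $2\le N\le n$ be a power of two with $\beta\triangleq\eta L/N\le1/k$. Put*
$$p=\mathrm{prox}_{\eta F}(y),\qquad U=\frac1{2\eta}\|p-y\|^2,\qquad W=U+\mathcal E(\mathbf c,p).$$
*The call* Prox$(y,\mathbf c,\eta,N)$ *uses $6N$ gradients and at most $14H$ bits. Its point $x^+$ satisfies, for every fixed $u$,*
$$F(u)+\frac1{2\eta}\|u-y\|^2\ge F(p)+U-3\beta W+\frac1{2\eta}\mathbb E\|u-x^+\|^2.\tag{7}$$
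*In particular, $\frac1{2\eta}\mathbb E\|x^+-p\|^2\le3\beta W$. If $N=n$, the returned table $\mathbf c^+$ satisfies $\mathbb E\,\mathcal E(\mathbf c^+,p)\le\beta W$.*

*Proof.* The call makes six passes and seven shuffles, which gives the counts. Every sampled index is uniform, so $\mathbb EP_I(u)=F(u)+\|u-y\|^2/(2\eta)$ for fixed $u$.

Let $x^\circ$ minimize $P_I$, and put $\Gamma_0=P_I(p)-P_I(x^\circ)$ and $\boldsymbol\zeta=\Pi(\nabla\mathbf f(p)-\mathbf c)$. Optimality of $p$ shows that $\boldsymbol\zeta(I)/N\in\partial P_I(p)$. By strong convexity and Lemma 1,
$$\mathbb E\Gamma_0\le\frac\eta2\,\mathbb E\Big\|\frac{\boldsymbol\zeta(I)}N\Big\|^2\le2\beta\,\mathcal E(\mathbf c,p)\le2\beta W.$$

Let $\Psi$ be as in Lemma 4 for the function $P_I$. As in (4), $\Psi(p,\nabla\mathbf f(p)_I)\le\Gamma_0$. Using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, we get
$$\mathbb E\,\Psi(y,\mathbf c_I)\le2W+2\,\mathbb E\Gamma_0\le3W.$$

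Since $\beta\le2^{-24}H^{-3}$, we have $r=H\sqrt\beta\le1/16$. Condition on $I$ and apply Lemma 4 six times. The variable $\Gamma$ of the last call satisfies
$$\mathbb E\Gamma\le3\cdot161^6H^6\beta^3W\le3\cdot161^6\,2^{-48}\beta W\le\beta W.$$
By (6), $P_I(u)\ge P_I(p)-\Gamma_0-\Gamma+\|u-x^+\|^2/(2\eta)$. Taking expectations gives (7), and $u=p$ gives the distance bound.

If $N=n$, then $x^\circ=p$, so $\mathcal E(\mathbf c^+,p)\le\Gamma$. ∎

Write $\delta_\eta(x)=\min_u\{\delta(u)+\|u-x\|^2/(2\eta)\}$. This is a convex function of $x$.

**Lemma 6 (Finish).** *Suppose $\beta_0\triangleq\eta L/n\le1/k$. Then* Finish$(x,\mathbf c,\eta)$ *uses at most $13n$ gradients and $\mathcal O(H^2)$ bits. Its output satisfies*
$$\mathbb E\,\delta(\hat x)\le2\delta_\eta(x)+100\beta_0\,\mathcal E(\mathbf c,x^*).$$

*Proof.* Call number $j\ge0$ has parameters $\eta_j=4^{-j}\eta$, $N_j=2^{-j}n$ and $\beta_j=2^{-j}\beta_0$. It is made only if $\eta_jL>1$, in which case $N_j>k$. So Lemma 5 applies, and the counts follow.

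Let $x^{(j)}$ be the input point of this call, and let $p_j,U_j,W_j$ be its quantities from Lemma 5. Put $e_j=\delta_{\eta_j}(x^{(j)})=\delta(p_j)+U_j$ and $E=\mathcal E(\mathbf c,x^*)$. By (4),
$$W_j\le U_j+2\delta(p_j)+2E\le2(e_j+E).$$
Testing the definition of $e_{j+1}$ at $u=p_j$ gives
$$\mathbb E[e_{j+1}\mid x^{(j)}]\le\delta(p_j)+12\beta_jW_j\le e_j+24\beta_j(e_j+E).$$
Hence, for every $j$,
$$\mathbb E e_j+E\le\exp(48\beta_0)(e_0+E)\le(1+100\beta_0)(e_0+E).$$
When the loop ends, $\eta_j\le1/L$, so (3) gives $\delta(\hat x)\le e_j$. The claim follows because $100\beta_0\le1$. ∎

### B.2 Proof of Theorem 1

**(I) The case $\rho\le8k$.** Consider one stage, conditionally on its starting point, and write $\delta_0=\delta(x_0)$. The parameters satisfy
$$\theta\le\tfrac12,\qquad\theta^2=\eta\sigma,\qquad\beta\triangleq\frac{\eta L}{n/k}=\frac\tau{256},\qquad\omega\triangleq1-\theta-\tau\ge0.$$

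We track the exact proximal points $p_t=\mathrm{prox}_{\eta F}(y_t)$, with $p_0=x_0$. Let $\tilde p=x_0$ initially, and let $\tilde p=p_{t'}$ whenever $\tilde x$ is set to $x_{t'}$. Let $U_t,W_t$ be the quantities of Lemma 5 at step $t$. With the values of $\mathbf c,\tilde x,\tilde p$ in force at the start of that step, put
$$R_t=\frac{\|x_t-p_t\|^2}{2\eta},\qquad\tilde R=\frac{\|\tilde x-\tilde p\|^2}{2\eta},\qquad\tilde E=\mathcal E(\mathbf c,\tilde p),\qquad Z_t=\frac\sigma2\|z_t-x^*\|^2.$$
Let $\mathbb E_t$ denote expectation given everything before step $t$.

*A lower model.* By Lemma 5, $\mathbb E_tR_t\le3\beta W_t$. The same lemma shows that the affine function
$$A_t(u)=F(p_t)+U_t-3\beta W_t+\frac1{2\eta}\big(\mathbb E_t\|u-x_t\|^2-\|u-y_t\|^2\big)$$
satisfies $A_t\le F$. Also $A_t(p_t)\ge F(p_t)-3\beta W_t$.

We need a sharper bound at $\tilde p$. Let $p'=(p_t+\tilde p)/2$. Applying (2) at $p'$ and using convexity of $g$,
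$$F(p_t)+F(\tilde p)-2F(p')\ge\frac1{4Ln}\|\nabla\mathbf f(p_t)-\nabla\mathbf f(\tilde p)\|^2\ge\frac14\mathcal E(\mathbf c,p_t)-\frac12\tilde E.$$
Since $A_t(\tilde p)=2A_t(p')-A_t(p_t)$, it follows that
$$A_t(\tilde p)\le F(\tilde p)-\tfrac14\mathcal E(\mathbf c,p_t)+\tfrac12\tilde E+3\beta W_t.\tag{8}$$

*One step.* Take $u=\theta x^*+\tau\tilde p+\omega p_{t-1}$ and $e=\tau(\tilde p-\tilde x)+\omega(p_{t-1}-x_{t-1})$. Then $u-y_t=\theta(x^*-z_{t-1})+e$ and $u-x_t=\theta(x^*-z_t)+e$. Consequently,
$$A_t(u)=F(p_t)+U_t-3\beta W_t+\mathbb E_tZ_t-Z_{t-1}-\frac1\eta\mathbb E_t\langle e,x_t-y_t\rangle.$$
By Young's and Jensen's inequalities,
$$\frac1\eta\langle e,x_t-y_t\rangle\le\frac{\|x_t-y_t\|^2}{8\eta}+\frac{2\|e\|^2}\eta\le\frac{U_t+R_t}2+4\tau\tilde R+4R_{t-1}.$$
On the other hand, $A_t(u)\le\theta F(x^*)+\tau A_t(\tilde p)+\omega F(p_{t-1})$. Combine these three relations with (8). Using $\frac12U_t+\frac\tau4\mathcal E(\mathbf c,p_t)\ge\frac\tau4W_t$ and $3+3\tau+\frac32\le6$, we obtain
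$$\delta(p_t)+\mathbb E_tZ_t+\frac\tau4W_t\le\tau\delta(\tilde p)+\omega\delta(p_{t-1})+Z_{t-1}+\frac\tau2\tilde E+4\tau\tilde R+4R_{t-1}+6\beta W_t.\tag{9}$$

*Summation.* Put $\mathcal D=\sum_{t=1}^{km}\mathbb E\delta(p_t)$ and $\mathcal W=\sum_{t=1}^{km}\mathbb EW_t$. During the first $k$ steps, $\delta(\tilde p)=\delta_0$ and $\tilde R=\tilde E=0$. Each later snapshot is uniform over the preceding $k$ steps and is used for $k$ steps. Its table has conditional expected error at most $\beta W_{t'}$, by the last claim of Lemma 5. Summing over $t$ therefore gives
$$\sum_t\mathbb E\delta(\tilde p)\le k\delta_0+\mathcal D,\qquad\sum_t\mathbb E\tilde R\le\sum_t\mathbb ER_t\le3\beta\mathcal W,\qquad\sum_t\mathbb E\tilde E\le\beta\mathcal W.$$
Now sum (9), using $R_0=0$, $\tau k=1$ and $Z_0\le\delta_0$. This yields $\theta\mathcal D+\frac\tau4\mathcal W\le3\delta_0+32\beta\mathcal W$, that is,
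$$\theta\mathcal D+\frac\tau8\mathcal W\le3\delta_0.$$
Since $\delta_\eta$ is convex and $\delta_\eta(x_t)\le\delta(p_t)+R_t$,
$$\mathbb E\,\delta_\eta\Big(\frac1{km}\sum_tx_t\Big)\le\frac{\mathcal D+3\beta\mathcal W}{km}\le\frac{3\delta_0}{\theta km}=\frac{48\,\delta_0}{\rho m}.$$

*End of the stage.* Apply Lemma 6 with $\beta_0=1/(256k^2)$ and $\mathcal E(\mathbf c^0,x^*)\le\delta_0$. The output of the stage has expected error at most
$$\Big(\frac{96}{\rho m}+\frac1{k^2}\Big)\delta_0\le\frac{\delta_0}{2(1+\rho)},$$
because $\rho m\ge400(1+\rho)$ and $k^2\ge4(1+8k)$. After $\mathcal S$ stages the expected error is at most $\epsilon$.

A stage uses at most $12nm+14n$ gradients and $\mathcal O(mkH+H^2)=\mathcal O(mH^4)$ bits. If $\rho\le1$, then $m\mathcal S=\mathcal O(\ell/\rho)$. If $\rho>1$, then $m\mathcal S=\mathcal O(1+\ell/\log(1+\rho))$. In both cases $m\mathcal S=\mathcal O(\mathcal P)$.

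**(II) The case $\rho>8k$.** Lemma 4 applies to $F$ with $r=H/\rho$. We have $161r\le\rho^{-1/2}$, because $\sqrt{8k}\ge161H$. By (4), the initial value of $\Psi$ is at most $\Delta$. After $\mathcal S$ calls,
$$\mathbb E\Psi(z,\mathbf c)\le\rho^{-\mathcal S/2}\Delta\le\epsilon/2.$$
Since $\delta_{1/\sigma}(z)\le\frac\sigma2\|z-x^*\|^2$ and $\beta_0=\rho^{-2}\le1/k$, Lemma 6 bounds the final expected error by $2\,\mathbb E\Psi(z,\mathbf c)\le\epsilon$. The run uses $\mathcal O(n\mathcal S)$ gradients and $\mathcal O(H\mathcal S+H^2)$ bits, and $\mathcal S=\mathcal O(\mathcal P)$. ∎

## C. Proofs for Section 4

### C.1 Proof of Theorem 2

Let $\mathbf a^*=\nabla\mathbf f(x^*)$ and $\xi^*=-\nabla f(x^*)\in\partial g(x^*)$. Put
$$D_i(u)=f_i(u)-f_i(x^*)-\langle a_i^*,u-x^*\rangle\ge0,\qquad\Phi=\frac1n\sum_iD_i(q_i)+\frac\sigma2\|z-x^*\|^2.$$
Initially $\Phi\le\delta(x_0)\le\Delta$, by strong convexity of $g$. We show that each stage divides $\mathbb E\Phi$ by at least $M$.

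Let $\gamma=(1-\vartheta)/\vartheta=4HwL$. In any pass, $c_i=\nabla f_i(q_i)$, $\nabla D_i(q_i^+)=a_i-a_i^*$, and
$$x_i-x^*=(q_i^+-x^*)+\gamma(q_i^+-q_i).$$
Use convexity of $D_i$ on the first term and (2) on the second. This gives
$$\langle a_i-a_i^*,x_i-x^*\rangle\ge D_i(q_i^+)+\gamma\big(D_i(q_i^+)-D_i(q_i)\big)+2Hw\|a_i-c_i\|^2.$$
Strong convexity of $g$ gives $\langle\xi_i-\xi^*,x_i-x^*\rangle\ge\sigma\|x_i-x^*\|^2$.

Insert both bounds into Lemma 3, with $u=x^*$ and $\lambda_i^\circ=a_i^*+\xi^*$. The terms $\|\mathbf a-\mathbf c\|^2$ cancel, leaving
$$\sum_i\big[D_i(q_i^+)+\sigma\|x_i-x^*\|^2\big]\le V-V^++\gamma\sum_i\big[D_i(q_i)-D_i(q_i^+)\big].$$
The order does not change during the stage, so the right side telescopes over its $m$ passes. Let $\Phi^+$ be the potential after step 3, and let $V,z,\mathbf q,\mathbf c$ now refer to the start of the stage. Jensen's inequality gives
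$$nm\,\Phi^+\le V+\gamma\sum_iD_i(q_i).$$

Randomness enters only at this point. The array $\Pi(\mathbf c-\mathbf a^*)$ is determined before the shuffle, and $\|\mathbf c-\mathbf a^*\|^2\le2L\sum_iD_i(q_i)$ by (2). By Lemma 1, conditionally on the earlier stages,
$$\mathbb EV\le\frac1{2w}\|z-x^*\|^2+72H^2wL\sum_iD_i(q_i).$$
Therefore
$$\mathbb E\Phi^+\le\frac1m\max\Big\{\frac1{wn\sigma},\ 76H^2wL\Big\}\Phi=\frac{9H\sqrt{\kappa/n}}m\,\Phi\le\frac\Phi M.$$
After $\mathcal S$ stages, $\mathbb E\Phi\le\epsilon/\kappa$. By (3), $\delta(\mathrm{PG}(z))\le\frac L2\|z-x^*\|^2\le\kappa\Phi$. Each stage uses $n(m+1)$ gradients and $2H$ bits, and the last step uses $n$ gradients. ∎

### C.2 Proof of Theorem 3

**Deterministic algorithms.** We first show that a deterministic algorithm with $T'$ calls and error at most $\epsilon'$ on all instances satisfies
$$\log\frac\Delta{\epsilon'}\le\frac{18(T'+n)}{n\sqrt\kappa}.\tag{10}$$
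The construction is that of Woodworth and Srebro (2016), with end terms chosen so that no factor $\kappa$ is lost inside the logarithm.

Divide the calls into $J-1$ rounds of at most $\lfloor n/2\rfloor$ calls each, where $1\le J-1\le3T'/n+1$. Put $\mu=\lceil n/2\rceil L/(4n)\ge L/8$. Let $\varrho\in(0,1)$ solve $\mu(1-\varrho)^2=\sigma\varrho$, and put $\mu'=\sigma+\mu(1-\varrho)$.

For orthonormal vectors $u_1,\dots,u_J$, let $w_l=u_l-u_{l+1}$ for $l<J$, and let $w_J=\sqrt{1-\varrho}\,u_J$. For index sets $I_1,\dots,I_J$ of size $\lceil n/2\rceil$, define
$$f_i(x)=\frac L8\sum_{l:\,i\in I_l}\langle w_l,x\rangle^2-\sqrt{2\mu'\Delta}\,\langle u_1,x\rangle,\qquad g(x)=\frac\sigma2\|x\|^2,\qquad x_0=0.$$
Each $f_i$ is convex and $L$-smooth, because $\sum_l\langle w_l,x\rangle^2\le4\|x\|^2$.

Work in dimension $T'+J+1$, and fix $u_1$ and $I_J$ arbitrarily. In round $l$, answer using only the linear term and the squares with index less than $l$. After the round, choose $I_l$ disjoint from the indices queried in it. Choose $u_{l+1}$ orthogonal to $u_1,\dots,u_l$ and to all query points so far. After the last round, make $u_J$ orthogonal to the output $\hat x$ as well.

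These answers agree with the final instance. Indeed, in round $l$, square $l$ is absent from the queried components, and all later squares vanish at the query points together with their gradients.

The objective is
$$F(x)=\frac\mu2\sum_l\langle w_l,x\rangle^2+\frac\sigma2\|x\|^2-\sqrt{2\mu'\Delta}\,\langle u_1,x\rangle.$$
Substitution shows that its gradient vanishes at $x^*=\sqrt{2\Delta/\mu'}\sum_l\varrho^{l-1}u_l$, and that $\delta(0)=\Delta$. Since $\hat x\perp u_J$,
$$\delta(\hat x)\ge\frac\mu2\langle w_J,\hat x-x^*\rangle^2+\frac\sigma2\langle u_J,\hat x-x^*\rangle^2=\varrho^{2(J-1)}\Delta.$$
Finally, $\log(1/\varrho)\le\varrho^{-1/2}-\varrho^{1/2}=\sqrt{\sigma/\mu}\le3/\sqrt\kappa$. This proves (10).

**Randomized algorithms.** For $0\le j\le b$, run the given algorithm on $2^j$ fixed distinct seeds and average the outputs. Errors are nonnegative and $F$ is convex, so this deterministic algorithm has error at most $2^{b-j}\epsilon$. By (10),
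$$\ell-(b-j)\log2\le18\cdot2^j\,\ell/Q.\tag{11}$$
Let $j_0\ge0$ be the largest integer with $2^{j_0}<Q/36$. If $b<j_0$, then (11) with $j=b$ gives $\ell<\ell/2$, which is false. So (11) applies with $j=j_0$ and gives $b\ge j_0+\ell/(2\log2)$. Since $2^{j_0}\ge Q/72$, the theorem follows. ∎

### C.3 Proof of Corollary 1

With the stated budget, $Q\ge n^{1/2-\nu}/2\ge72$ for large $n$. Theorem 3 then gives $b\ge\frac12\log_2(\Delta/\epsilon)$.

Conversely, take $M=n^{\nu/2}$ in Theorem 2. Since $\ell\ge\log\kappa\ge\log n$, we have $\mathcal S=\mathcal O(\ell/(\nu\log n))$. The algorithm uses $\mathcal O(\ell/\nu)$ bits and $\mathcal O(n^{1/2+\nu/2}\sqrt\kappa\,\ell/\nu)$ calls, which is within the budget for large $n$. ∎
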